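# Best-of-N Can Recover Logarithmically Often: Exact Stopping Losses and Sharp Recovery Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-N utility can fall below its best value and later surpass it. We determine how large such a recovery can be and how often it can happen. A recent theorem constructs one recovery of size 0.15 at each horizon $H\ge64$. We show that binary profiles with three jumps are extremal for every choice of margins. It follows that the conclusion of that theorem holds if and only if $H\ge15$. The worst-case loss from stopping at the first decline is exactly $\max_{0\le a\le1/2}\{1-2a-(1-a)^H+a^H\}$, which tends to one.

Our main theorem counts repeated recoveries. By breadth $H$, a curve can fall $\varepsilon$ below its record and then set a new record $\log H/(2\ell(\varepsilon))+O_\varepsilon(\log\log H)$ times, and no more. The constant $\ell(\varepsilon)$ is determined by the oscillation of Hardy's alternating gap series. With $L=\log(e/\varepsilon)$, the maximal count is asymptotic to $\pi^{-2}L\log(H/L)$ whenever $L\to\infty$ and $H/L\to\infty$. The upper bounds need only bounded utility, and the lower bounds use smooth profiles.

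## 1 Introduction

In Best-of-N selection, a verifier chooses the highest-scoring of $N$ independent candidates. When the verifier is imperfect, the expected utility $J_N$ of its choice can move in either direction as $N$ grows. A user who sees a decline therefore faces two questions. How much can be lost by stopping? How many more declines and recoveries can fit within the budget?

The main theorem of Anonymous (2026, Theorem 3.1) gives an example. For each $H\ge64$, it constructs a smooth calibration profile with values in $[0.1,0.9]$ such that

$$J_2-J_1\ge0.06,\qquad J_2-J_3\ge0.01,\qquad J_H-J_2\ge0.15. \tag{1}$$

We solve the extremal problem behind this example, and then pass from one recovery to the largest possible number.

The useful coordinate for counting is $\log N$. On this scale every utility curve is a bounded function averaged against a Gumbel density. A square wave in this coordinate produces oscillations of a given size at the fastest possible rate. Varying the heights or spacings of the oscillations cannot improve that rate.

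**Contributions.**

1. **The optimal single recovery.** For any peak location, horizon and margins, the largest recovery is an explicit maximum in three variables (Theorem 3.1). The exact threshold for (1) is $H=15$, and one smooth profile works for all larger horizons (Corollary 3.2).
2. **Exact stopping losses.** We find the worst-case loss of stopping after a decline, for every patience, tolerance and horizon (Theorem 3.3).
3. **Sharp recovery counts.** We find the maximal number of recoveries of depth $\varepsilon$, including its leading constant, for every $\varepsilon\in(0,1)$ and uniformly as $\varepsilon\to0$ (Theorem 4.2).

The closest work on repeated oscillation is Misra et al. (2026). They construct any number of turning points of size about $0.0068$ times the utility range, using rank scales a factor $30000$ apart. Theorem 4.2 gives the optimal factor for every size below the full range. At their size it is about $2.05$.

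## 2 Model and Logarithmic Rank Geometry

We use the model of Anonymous (2026). Candidates are i.i.d. given the task, utilities lie in $[0,1]$, and ties are broken at random. Let $\psi(x)$ be the mean utility at within-task score rank $x$. The winning rank is the maximum of $N$ uniform variables, so $J_N=J(N)$, where

$$J(t)=\int_0^1\psi(x)p_t(x)\,dx,\qquad p_t(x)=tx^{t-1},\quad t>0.$$

A *profile* is any measurable $\psi:[0,1]\to[0,1]$. Uniform scores with Bernoulli utilities realize every profile. We use two standard facts.

**Smoothing.** We have $|J_N(\psi)-J_N(\varphi)|\le N\|\psi-\varphi\|_1$. Hence finitely many strict linear inequalities among the $J_N$ that hold for some profile also hold for a $C^\infty$ profile.

**Rule of signs.** If a piecewise monotone profile changes direction at most $j$ times, then $J'(t)=\int x^t(-\log x)\,d\psi(x)$ changes sign at most $j$ times on $(0,\infty)$ (Karlin, 1968; Anonymous, 2026, Theorem 4.1). Since $J$ is analytic, it is either constant or strictly monotone between these turns.

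Let $E$ be a standard exponential variable. Then $Z=-\log E$ has the Gumbel density $g(z)=\exp(-z-e^{-z})$. Write $\mathcal Gu(s)=\mathbb E\,u(s+Z)$. Since $e^{-E/t}$ has density $p_t$,

$$f(s):=2J(e^s)-1=\mathcal Gu(s),\qquad u(y)=2\psi(\exp(-e^{-y}))-1. \tag{2}$$

Profiles thus correspond to measurable functions $u:\mathbb R\to[-1,1]$. The Weierstrass product for $\Gamma$ gives

$$\mathbb Ee^{i\omega Z}=\Gamma(1-i\omega),\qquad Z\overset d=\gamma+\sum_{k\ge1}\frac{E_k-1}{k}, \tag{3}$$

where the $E_k$ are independent copies of $E$ and $\gamma$ is Euler's constant.

## 3 The Largest Recovery Within a Finite Horizon

For $0\le a\le b\le c\le1$, let $v_{a,b,c}$ be the indicator of $[a,b]\cup[c,1]$. Its curve is

$$J_N(v_{a,b,c})=1-a^N+b^N-c^N. \tag{4}$$

**Theorem 3.1 (Three jumps are extremal).** *Let $1\le m<H$ be integers. For every profile $\psi$ there is $v=v_{a,b,c}$ such that*

$$\begin{aligned}J_m(v)-J_N(v)&\ge J_m(\psi)-J_N(\psi)\qquad(1\le N<H),\\ J_H(v)-J_m(v)&\ge J_H(\psi)-J_m(\psi).\end{aligned}$$

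*If $m=1$, one may take $a=0$. Thus, under any feasible lower bounds on the differences $J_m-J_N$ with $N<H$, the maximum of $J_H-J_m$ over all profiles equals its maximum over the curves (4).*

**Corollary 3.2 (The exact threshold).** *One $C^\infty$ profile with values in $[0.1,0.9]$ satisfies (1) for every $H\ge15$. This profile and its utility curve each change direction exactly twice. For $H\le14$, no measurable profile with values in $[0.1,0.9]$ satisfies (1). For $H\ge64$, the existence statement holds with $0.40$ in place of $0.15$.*

A cautious user might wait through several bad steps, or ignore shallow declines. Fix an integer *patience* $\nu\ge1$ and a *tolerance* $\beta\in[0,1)$. Let $m_k$ be the largest maximizer of $J$ on $\{1,\dots,k\}$. The rule stops at the first $k\le H$ with

$$k-m_k\ge\nu\quad\text{and}\quad J_k<J_{m_k}-\beta,$$

or at $k=H$ if there is none. It returns $m_k$ and loses $\max_{N\le H}J_N-J_{m_k}$. The choice $(\nu,\beta)=(1,0)$ is first-decline stopping.

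Let $\Lambda(H,\nu,\beta)$ be the supremum of the loss over profiles, and put $D_N(b,c)=(c-c^N)-(b-b^N)$.

**Theorem 3.3 (Exact loss from stopping).** *For $H\ge3$,*

$$\Lambda(H,\nu,\beta)=\sup\Big(\{0\}\cup\{D_H(b,c):0\le b\le c\le1,\ D_k(b,c)<-\beta\text{ for some integer }\nu<k<H\}\Big). \tag{5}$$

*The value is the same over $C^\infty$ profiles. In particular,*

$$\Lambda(H,1,0)=\max_{0\le a\le1/2}\{1-2a-(1-a)^H+a^H\}=1-\frac{2+2\log(H/2)}H+O\Big(\frac{\log^2H}{H^2}\Big). \tag{6}$$

*If $\beta$ is fixed and $\nu=o(H)$, then $\Lambda(H,\nu,\beta)\to1-\beta$.*

The value in (6) is $\sqrt3/9>0.19$ at $H=4$ and about $0.863$ at $H=64$.

**Mechanism.** A peak followed by a recovery imposes a sign pattern on the Lagrange multipliers. Descartes' rule then limits an optimal profile to three jumps, however many margins are prescribed. For the stopping loss, the first $m-1$ candidates can be absorbed into the profile, which moves a peak at $m$ to breadth one. The proofs are in Appendix A.

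## 4 Sharp Counts of Repeated Recoveries

Let $M_k=\max_{N\le k}J_N$. A curve makes $\rho$ *recoveries of depth $\varepsilon$* by breadth $H$ if there are integers $k_1<m_1<\dots<k_\rho<m_\rho\le H$ with

$$J_{k_i}\le M_{k_i}-\varepsilon,\qquad J_{m_i}>M_{k_i}\qquad(1\le i\le\rho).$$

Let $K(H,\varepsilon)$ be the largest such $\rho$ over $C^\infty$ profiles. Example (1) shows that $K(H,0.01)\ge1$.

Our upper bounds apply to a broader pattern. An *$\varepsilon$-zigzag with $r$ legs* is a sequence of integers $1\le n_0<\dots<n_r\le H$ whose increments $J_{n_i}-J_{n_{i-1}}$ alternate in sign and have size at least $\varepsilon$. Its $r-1$ interior points are significant turning points in the sense of Misra et al. (2026). Let $R(H,\varepsilon)$ be the largest $r$ over all measurable profiles.

Given $\rho$ recoveries, choose $a_i$ attaining $M_{k_i}$. Then $a_1<k_1<a_2<\dots<k_\rho<m_\rho$ is an $\varepsilon$-zigzag, so

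$$2K(H,\varepsilon)\le R(H,\varepsilon). \tag{7}$$

For $\lambda>0$ define

$$w_\lambda(y)=(-1)^{\lfloor y/\lambda\rfloor},\qquad f_\lambda=\mathcal Gw_\lambda,\qquad A(\lambda)=\max_sf_\lambda(s).$$

With $q=e^\lambda$, the utility curve of the square wave $w_\lambda$ is

$$J(t)=\sum_{j\in\mathbb Z}\big(e^{-tq^{2j-1}}-e^{-tq^{2j}}\big). \tag{8}$$

Since $f_\lambda(s+\lambda)=-f_\lambda(s)$, the number $A(\lambda)$ is the maximum of (8) minus its minimum. For $q=2$, (8) is a two-sided form of the series $x-x^2+x^4-x^8+\cdots$, whose oscillation was studied by Hardy (1907).

**Lemma 4.1 (The critical spacing).** *The function $A$ is a continuous, strictly increasing bijection from $(0,\infty)$ onto $(0,1)$, and*

$$A(\lambda)\sim4\sqrt{2/\lambda}\;e^{-\pi^2/(2\lambda)}\qquad(\lambda\downarrow0).$$

*Its inverse $\ell=A^{-1}$ satisfies $\ell(\varepsilon)\sim\pi^2/(2\log(1/\varepsilon))$ as $\varepsilon\downarrow0$.*

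**Theorem 4.2 (The maximal number of recoveries).** *Write $L=\log(e/\varepsilon)$.*

*(a) For each fixed $\varepsilon\in(0,1)$, as $H\to\infty$,*

$$K(H,\varepsilon)=\frac{\log H}{2\ell(\varepsilon)}+O_\varepsilon(\log\log H),\qquad R(H,\varepsilon)=\frac{\log H}{\ell(\varepsilon)}+O_\varepsilon(\log\log H).$$

*(b) Fix $\varepsilon_0\in(0,1)$. Uniformly over $0<\varepsilon\le\varepsilon_0$, as $H/L\to\infty$,*

$$2K(H,\varepsilon)\sim R(H,\varepsilon)\sim\frac{\log(H/L)}{\ell(\varepsilon)}.$$

*If also $\varepsilon\to0$, then $K(H,\varepsilon)\sim\pi^{-2}L\log(H/L)$.*

*(c) For every $H\ge1$ and $0<\eta<\varepsilon<1$,*

$$R(H,\varepsilon)\le1+\frac{\log H+2\log(8/\eta)}{\ell(\varepsilon-\eta)}.$$

In the long run, each recovery of depth $\varepsilon$ therefore costs a factor $e^{2\ell(\varepsilon)}$ in breadth. For $\varepsilon=0.15$ this factor is about $17.5$.

**Corollary 4.3 (The order for arbitrarily small depths).** *For each $\varepsilon_0\in(0,1)$ there is $H_0$ such that, for all $H\ge H_0$ and $0<\varepsilon\le\varepsilon_0$,*

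$$K(H,\varepsilon)\asymp R(H,\varepsilon)\asymp L\log(1+H/L),$$

*with constants depending only on $\varepsilon_0$.*

**Why the square wave is extremal.** On $[0,\log H]$, every function (2) lies within roughly $A(\lambda)$ of a trigonometric polynomial with at most roughly $(\log H)/\lambda$ turns. That polynomial must follow every leg of utility size larger than $A(\lambda)$, whatever its height. For the lower bound, a slight upward drift added to the square wave makes each peak a record.

When $\varepsilon\to0$, two further effects matter. Below $N\approx L$ the integers are too sparse to resolve the wave, which explains the ratio $H/L$. The boundary term in (c) can also dominate, so we use a second upper bound based on the zeros of $f'$ in a complex strip. The proofs are in Appendices B–D.

## 5 Related Work

**Classical ingredients.** Theorem 3.1 uses the duality argument of the Markov moment problem (Krein and Nudel'man, 1977). Lemma C.1 is a case of the Favard–Akhiezer–Krein theorem for cyclically variation-diminishing kernels (see Pinkus, 1979, and Mairhuber et al., 1959, for these kernels). It is not new, and we prove it only to keep the argument self-contained. Vinogradov (2017) uses long periodizations to transfer such approximation inequalities to the line. The link between large oscillations and trigonometric approximation appears in work on persistence barcodes (Polterovich et al., 2017). We also use the standard self-decomposability of the exponential law and the Blaschke bound for bounded analytic functions.

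**Turning points of Best-of-N.** Khalaf et al. (2025) study curves with a single peak. Anonymous (2026) and Gui et al. (2026) bound the number of turns by that of the profile. Misra et al. (2026) refine this bound through a tail covariance, define significant turning points, and construct arbitrarily many of them (their Proposition 3.6). These upper bounds depend on the unknown profile.

Fitas (2026) observes the translation structure in logarithmic scale and proves $|J_m-J_n|\le e^{-1}|\log(m/n)|$. This gives the profile-free bound $R\le(\log H)/(e\varepsilon)$. The order $\log H$ for small fixed $\varepsilon$ is thus implicit in earlier work. Theorem 4.2 supplies the exact constant at every depth. It also shows that the dependence on $1/\varepsilon$ is logarithmic, and that requiring a new record at each peak leaves the leading term unchanged.

**Stopping and extrapolation.** Dorner et al. (2026) show that early performance need not predict limiting performance. Fitas (2026) computes exactly the largest ambiguity in $J_H$ left by an initial segment of the curve. Misra et al. (2026) show that early stopping can retain an arbitrarily small fraction of the available gain. Theorem 3.3 gives the exact additive loss at each finite horizon, including for rules with patience and tolerance.

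## 6 Limitations and Scope

All results concern population curves with a fixed law, conditionally independent candidates and bounded utility. We do not improve the auditing bounds of Anonymous (2026). We do not know whether the error in Theorem 4.2(a) can be reduced to $O_\varepsilon(1)$, and the uniformity in (b) excludes $\varepsilon\to1$.

The profiles with many recoveries depend on $H$ and $\varepsilon$. Each of their records improves only slightly on the previous one. This is unavoidable on average, because the improvements sum to at most one. Values introduced by "about" are illustrative and are not used in any proof.

## 7 Conclusion

The largest single recovery comes from a profile with three jumps, and stopping after a decline can forfeit almost the whole utility range. Repeated recovery is limited by bounded utility alone. Its maximal rate on the logarithmic breadth scale is $1/(2\ell(\varepsilon))$, and smooth perturbations of a square wave attain that rate.

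## A Proofs for a Single Recovery

**Proof of Theorem 3.1.** Put $h_N=p_m-p_N$ for $N<H$, $N\ne m$, and put $h_H=p_H-p_m$. As $\varphi$ ranges over profiles, the vectors $\big(\int(\varphi-\psi)h_N\big)_{N\ne m}$ form a convex set $\mathcal C$ containing zero. This set is compact, because the profiles form a weak-* compact subset of $L^\infty$.

The minimax theorem gives $z^*\in\mathcal C$ and a probability vector $\alpha$ with

$$\min_Nz_N^*=\langle\alpha,z^*\rangle=\max_{z\in\mathcal C}\langle\alpha,z\rangle\ge0.$$

A profile $v$ representing $z^*$ satisfies all the required inequalities. It also maximizes $\int\varphi h$, where $h=\sum\alpha_Nh_N$. The polynomial $h$ is nonzero, since its coefficient on $p_N$ is $\pm\alpha_N$ for $N\ne m$. Therefore $v=\mathbf 1\{h>0\}$ almost everywhere.

The coefficients of $h$ on $p_1,\dots,p_H$ are nonpositive before $m$, arbitrary at $m$, nonpositive between $m$ and $H$, and nonnegative at $H$. By Descartes' rule, $h$ has at most three positive zeros. If it changes sign three times in $(0,1)$, its lowest nonzero coefficient is negative, so its signs are $-,+,-,+$. Every pattern with fewer changes is obtained from this one by deleting intervals. Hence $v=v_{a,b,c}$.

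For $m=1$ there are at most two changes, and two changes force the pattern $+,-,+$. We may then take $a=0$. ∎

**Proof of Corollary 3.2.** Write $\psi=0.1+0.8\varphi$. For the profile $\varphi$, the margins in (1) become $0.075$, $0.0125$ and $0.1875$.

*Existence.* At $(a,b,c)=(0.27,0.70,0.90)$, formula (4) gives

$$J_1=0.53,\quad J_2=0.6071,\quad J_3=0.594317,\quad J_{15}>0.7988.$$

All three inequalities hold strictly at $H=15$. They persist when each jump is replaced by a sufficiently narrow smooth monotone transition. The smoothed profile changes direction twice, and its curve rises, falls and rises before breadth 15. By the rule of signs, the curve has exactly two turns and increases from 15 onward.

For $H\ge64$, apply the same argument to $(0.375,0.71,0.95)$. There $J_1=0.385$, $J_2=0.460975$, $J_3<0.4479$ and $J_{64}>0.9624$, so $0.8(J_{64}-J_2)>0.40$.

*Nonexistence.* Suppose the margins hold at some $H\le14$. Necessarily $H\ge4$. By Theorem 3.1 they hold for some $v=v_{a,b,c}$. Its curve has used both of its possible turns before $H$, so they also hold at horizon 14. Set

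$$F(x)=4.5x-11.9x^2+8.4x^3-x^{14}.$$

Then

$$0.63\le(J_{14}-J_2)+4.5(J_2-J_1)+8.4(J_2-J_3)=-\int_0^1vF'\le\int_0^1(-F')_+. \tag{9}$$

By Descartes' rule, $F'$ has at most three positive zeros. Its values, rounded to three decimals, are:

| $x$ | 0.26 | 0.27 | 0.69 | 0.70 | 0.89 | 0.90 |
|---|---|---|---|---|---|---|
| $F'(x)$ | 0.016 | −0.089 | −0.037 | 0.052 | 0.201 | −0.067 |

The zeros $\xi_1,\xi_2,\xi_3$ therefore lie in $(0.26,0.27)$, $(0.69,0.70)$ and $(0.89,0.90)$. As $F(1)=0$, the last integral in (9) equals $F(\xi_1)-F(\xi_2)+F(\xi_3)$.

On the three intervals, $F''=-23.8+50.4x-182x^{12}$ is bounded in absolute value by $11$, $12$ and $31$. Also $F(0.26)<0.5132$, $F(0.70)>0.1934$ and $F(0.90)<0.3059$. Taylor's formula at the critical points bounds the integral by

$$0.5132-0.1934+0.3059+\tfrac12(11+12+31)(0.01)^2=0.6284.$$

This contradicts (9). ∎

**Proof of Theorem 3.3.** Note that $D_N(b,c)=J_N-J_1$ for the profile $v_{0,b,c}$, whose curve has at most one turn.

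*Upper bound in (5).* Suppose the rule stops at $k$, returns $m$, and has loss $J_n-J_m>0$. Then $k<n\le H$. With independent uniforms $X_i$, define

$$\tilde\psi(x)=\mathbb E\,\psi(\max\{x,X_1,\dots,X_{m-1}\}).$$

This is a profile, and $J_N(\tilde\psi)=J_{N+m-1}(\psi)$. Put $k'=k-m+1>\nu$ and $n'=n-m+1\le H$. Theorem 3.1, applied to $\tilde\psi$ with peak 1 and horizon $n'$, gives $b\le c$ with

$$D_{k'}(b,c)<-\beta,\qquad D_{n'}(b,c)\ge J_n-J_m>0.$$

This curve falls and then rises before $n'$, so it increases afterward. Hence $D_H(b,c)\ge J_n-J_m$.

*Lower bound in (5).* Suppose $D_k(b,c)<-\beta$ and $D_H(b,c)>0$, with $\nu<k<H$. The curve of $v_{0,b,c}$ strictly decreases and then strictly increases. Thus $J_N<J_1$ for $2\le N\le k$. The rule stops by time $k$, returns 1, and loses at least $D_H(b,c)$. The inequalities forcing this decision are strict, so smooth profiles approach the same loss.

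*Formula (6).* Let $(\nu,\beta)=(1,0)$. By the preceding paragraph, when $D_H>0$ the constraint in (5) is equivalent to $D_2=(c-b)(1-b-c)<0$. By continuity we may maximize $D_H$ over $b\le c$ with $b+c\ge1$. Since $x-x^H$ is concave, lowering $b$ and $c$ by the same amount cannot decrease $D_H$. We may therefore take $(b,c)=(a,1-a)$, which gives the exact formula.

For the expansion, use $a^H\le2^{-H}$. The function $2a+(1-a)^H$ is minimized at

$$a=1-(2/H)^{1/(H-1)}=H^{-1}\log(H/2)+O(H^{-2}\log^2H),$$

where its value is $2a+2(1-a)/H$.

*Sublinear patience.* A positive loss requires $J_m>\beta$, so $\Lambda\le1-\beta$. Conversely, choose $k>\nu$ with $k\to\infty$ and $k=o(H)$. Fix $b\in(\beta,1)$ and take $c=1-(kH)^{-1/2}$. Then $D_k\to-b$ and $D_H\to1-b$. Apply (5) and let $b\downarrow\beta$. ∎

## B Proofs for the Square Wave

**Proof of Lemma 4.1.** We have $A(\lambda)=\max_{0\le\tau\le2}\mathbb E\,w_1(\tau+Z/\lambda)$. The expectation is jointly continuous in $(\tau,\lambda)$ by dominated convergence, so $A$ is continuous. Taking $\tau=1/2$ shows that $A(\lambda)\to1$ as $\lambda\to\infty$.

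The Fourier series of $w_\lambda$ has bounded partial sums. By (3),

$$f_\lambda(s)=\frac4\pi\sum_{j\ge1\text{ odd}}\frac1j\operatorname{Im}\big[\Gamma(1-i\pi j/\lambda)e^{i\pi js/\lambda}\big]. \tag{10}$$

The moduli $\gamma_j=|\Gamma(1-i\pi j/\lambda)|$ satisfy

$$\gamma_j^2=\frac{\pi^2j/\lambda}{\sinh(\pi^2j/\lambda)},\qquad\frac{\gamma_j}{\gamma_1}\le\sqrt j\,e^{-(j-1)\pi^2/(2\lambda)}. \tag{11}$$

Thus $A(\lambda)>0$, and $A(\lambda)\sim4\gamma_1/\pi$ as $\lambda\downarrow0$. This is the stated asymptotic for $A$.

For monotonicity, take $0<\mu<\lambda$ and put $c=\mu/\lambda$. Laplace transforms show that $E\overset d=cE'+BE''$, where $E',E''$ are standard exponentials, $B$ is Bernoulli with mean $1-c$, and all three are independent. Applying this to every term of (3) gives

$$Z\overset d=cZ'+BE''+V,$$

with independent summands and $Z'\overset d=Z$. Put $\phi(s)=f_\lambda(s/c)$. Since $w_\mu(y)=w_\lambda(y/c)$, we obtain $f_\mu(s)=\mathbb E\,\phi(s+V+BE'')$.

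The identity $\phi(s+\mu)=-\phi(s)$ gives, for every $s$,

$$|\mathbb E\,\phi(s+E'')|=\frac{\big|\int_0^\mu\phi(s+z)e^{-z}dz\big|}{1+e^{-\mu}}\le A(\lambda)\tanh(\mu/2).$$

Conditioning on $B$ and $V$ now yields

$$\frac{A(\mu)}{A(\lambda)}\le1-\Big(1-\frac\mu\lambda\Big)\big(1-\tanh(\mu/2)\big). \tag{12}$$

So $A$ is strictly increasing. Taking logarithms in its asymptotic gives the asymptotic for $\ell$. ∎

**Lemma B.1 (Uniform estimates).** *Fix $\varepsilon_1\in(0,1)$. With constants depending only on $\varepsilon_1$, for $0<\varepsilon\le\varepsilon'\le\varepsilon_1$ and $0<\lambda\le\ell(\varepsilon_1)$,*

$$\ell(\varepsilon)\asymp\frac1{\log(e/\varepsilon)},\qquad1-\frac{\ell(\varepsilon)}{\ell(\varepsilon')}\le C\Big(1-\frac\varepsilon{\varepsilon'}\Big),\qquad\|f_\lambda'\|_\infty\le\frac{CA(\lambda)}\lambda.$$

*Proof.* The first estimate follows from Lemma 4.1 and the second from (12). For the third, (10) and (11) give $\|f_\lambda'\|_\infty\le(4/\lambda)\sum_j\gamma_j\le C\gamma_1/\lambda$. The first harmonic of a function bounded by $A(\lambda)$ has amplitude at most $4A(\lambda)/\pi$, so $\gamma_1\le A(\lambda)$. ∎

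**Proposition B.2 (Many recoveries).** *Fix $\varepsilon_0\in(0,1)$. There are $C$ and $T_0$ such that, whenever $\varepsilon\le\varepsilon_0$ and $T:=\log(H/L)\ge T_0$,*

$$2K(H,\varepsilon)\ge\frac{T-C\log T}{\ell(\varepsilon)}.$$

*Proof.* Set $\lambda=\ell(\varepsilon(1+\kappa/T))$, with a constant $\kappa$ chosen below. Once $\kappa$ is chosen, we take $T_0$ large enough that $A(\lambda)\le\min\{2\varepsilon,(1+\varepsilon_0)/2\}$. Until that choice, the constants $c,C>0$ depend only on $\varepsilon_0$.

Lemma B.1 gives $\lambda\ge c/L$ and $\|f_\lambda'\|_\infty\le C\varepsilon L$. Since $\varepsilon L\le1$, the number $\theta=\varepsilon/(\lambda T)$ satisfies $\theta\le C/T<1$. Define a profile through (2) by

$$u=(1-\theta)w_\lambda+\theta h,\qquad h(y)=\tanh\frac{y-\log H}T.$$

Then $f=(1-\theta)f_\lambda+\theta\,\mathcal Gh$. The function $\mathcal Gh$ is increasing on $\mathbb R$, with derivative at most $1/T$. On $[\log L,\log H]$ its derivative is at least $c/T$, as one sees by restricting the expectation to $|Z|\le1$.

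Choose points $s_j=s_0+j\lambda$ with $f_\lambda(s_j)=(-1)^jA(\lambda)$. For those lying in $I=[\log L+3\log T,\log H]$, put $N_j=\lceil e^{s_j}\rceil\le H$ and $\sigma_j=\log N_j$. For large $T_0$,

$$0\le\sigma_j-s_j\le\frac1{LT^3}\le\frac\lambda2,\qquad|f_\lambda(\sigma_j)-(-1)^jA(\lambda)|\le\frac{C\varepsilon}{T^3}.$$

Consecutive $\sigma_j$ are thus between $\lambda/2$ and $2\lambda$ apart.

Let $j$ be odd, with $s_{j-1},s_{j+1}\in I$. The decline into $N_j$ satisfies

$$f(\sigma_{j-1})-f(\sigma_j)\ge2(1-\theta)A(\lambda)-\frac{C\varepsilon}{T^3}-\frac{2\theta\lambda}T\ge2\varepsilon+\frac{(2\kappa-C)\varepsilon}T.$$

Fix $\kappa$ so that the right side exceeds $2\varepsilon$. For every $s\le\sigma_j$ we have $f(s)\le(1-\theta)A(\lambda)+\theta\,\mathcal Gh(\sigma_j)$. Therefore, for large $T_0$,

$$f(\sigma_{j+1})-\sup_{s\le\sigma_j}f(s)\ge\frac{c\theta\lambda}{2T}-\frac{C\varepsilon}{T^3}=\frac{c\varepsilon}{2T^2}-\frac{C\varepsilon}{T^3}>0.$$

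By (2), each such pair $(N_j,N_{j+1})$ is a recovery of depth $\varepsilon$. The inequalities are strict, so all these recoveries survive smoothing.

There are at least $(T-3\log T)/(2\lambda)-2$ such odd indices. Finally, Lemma B.1 gives $\ell(\varepsilon)/\lambda\ge1-C/T$, and $\ell(\varepsilon)\le\ell(\varepsilon_0)$ absorbs the additive constant. ∎

## C Proofs of the Upper Bounds

Let $\mathcal T$ be the space of real trigonometric polynomials of period $P$ and degree at most $n-1$. A nonzero member of $\mathcal T$ has at most $2n-2$ zeros per period. We also use the Sturm–Hurwitz theorem: a periodic step function that is orthogonal to $\mathcal T$, and is not zero almost everywhere, has at least $2n$ sign changes around the circle.

**Lemma C.1 (A Favard inequality for the Gumbel kernel).** *If $u$ is $P$-periodic, $|u|\le1$ and $n\ge1$, then some $Q\in\mathcal T$ satisfies $\|\mathcal Gu-Q\|_\infty\le A(P/(2n))$.*

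*Proof.* **Step 1: averaging does not add sign changes.** Let $\phi$ be bounded and periodic, and put $\chi(z)=\mathbb E\,\phi(z-E/k)$. For $z<z'$,

$$e^{kz'}\chi(z')-e^{kz}\chi(z)=k\int_z^{z'}e^{ky}\phi(y)\,dy.$$

If $\chi(z)$ and $\chi(z')$ have opposite signs, then $\phi$ takes the sign of $\chi(z')$ somewhere between them. So $\chi$ has no more cyclic sign changes than $\phi$. The function $\chi$ is continuous, and upper bounds on sign changes survive translations and pointwise limits. Iterating along (3) shows that $\mathcal G^*\phi(z):=\mathbb E\,\phi(z-Z)$ has no more cyclic sign changes than $\phi$.

**Step 2: the periodized kernel.** Put $G(z)=\sum_{j\in\mathbb Z}g(z+jP)$. The series converges locally uniformly on $|\operatorname{Im}z|<1$, so $G$ is real analytic. Since $\Gamma$ has no zeros, $G\notin\mathcal T$ and $\mathcal G^*$ is a bijection of $\mathcal T$.

Write any $\Theta\in\mathcal T$ as $\mathcal G^*\tilde\Theta$ with $\tilde\Theta\in\mathcal T$. Let $\delta_a$ be the periodic extension of $a^{-1}\mathbf 1_{[0,a]}$. For small $a$, the function $\delta_a-\tilde\Theta$ is positive on $[0,a]$ and equals $-\tilde\Theta$ on the rest of the circle. It therefore has at most $2n$ cyclic sign changes. Apply Step 1 and let $a\downarrow0$. It follows that $G-\Theta$ has at most $2n$ cyclic sign changes.

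**Step 3: the best approximation.** Choose $\Theta\in\mathcal T$ minimizing $\int_0^P|G-\Theta|$. Since $G-\Theta$ has finitely many zeros per period, first-order optimality makes $v=\operatorname{sgn}(G-\Theta)$ orthogonal to $\mathcal T$. Thus $v$ has exactly $2n$ arcs of constant sign.

Let $w$ be a translate of $w_{P/(2n)}$ that shares an upward jump with $v$. It too is orthogonal to $\mathcal T$. Wherever $v-w$ is nonzero, it has the sign of both $v$ and $-w$. It also vanishes on the shorter of the two arcs starting at the shared jump, and that is a complete arc of $v$ or of $w$. Hence $v-w$ has at most $2n-2$ sign changes. By Sturm–Hurwitz, $v=w$ almost everywhere. Consequently,

$$\int_0^P|G-\Theta|=\int_0^PGw=\mathbb E\,w(Z)\le A(P/(2n)).$$

Since $\mathcal Gu(s)=\int_0^PG(z)u(s+z)\,dz$, we may take $Q(s)=\int_0^P\Theta(z)u(s+z)\,dz$. ∎

**Proof of Theorem 4.2(c).** Take a profile with an $\varepsilon$-zigzag of $r\ge1$ legs, and let $u,f$ be as in (2). Put $M=\log(8/\eta)$ and $P=\log H+2M$. Let $\tilde u$ be the $P$-periodic function equal to $u$ on $[-M,\log H+M)$. Since $\mathbb P(|Z|>M)\le2e^{-M}$, we have $|f-\mathcal G\tilde u|\le\eta/2$ on $[0,\log H]$.

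Apply Lemma C.1 to $\tilde u$ with $n=\lceil P/(2\ell(\varepsilon-\eta))\rceil$. We obtain $Q\in\mathcal T$ with

$$|f-Q|\le\varepsilon-\eta/2<\varepsilon\quad\text{on }[0,\log H].$$

Along each leg, $f$ changes by at least $2\varepsilon$, so $Q$ changes strictly in the same direction. Thus $Q'$ is a nonzero member of $\mathcal T$ with at least $r-1$ zeros in one period. This gives $r\le2n-1\le1+P/\ell(\varepsilon-\eta)$. ∎

**Proposition C.2 (Shallow zigzags).** *If $L\to\infty$ and $T=\log(H/L)\to\infty$, then $R(H,\varepsilon)\le(2/\pi^2+o(1))LT$.*

*Proof.* **Step 1: alternating values of the derivative.** Take an $\varepsilon$-zigzag with $r$ legs. Discard the at most $L$ legs that start below breadth $L$. In the coordinate $s=\log N$, the others lie in an interval of length $T$. Discard also the at most $T$ of these that have length greater than one.

By the mean value theorem, each remaining leg has an interior point where $f'$ has the sign of the leg and $|f'|\ge2\varepsilon$. Deleting one term from a sign sequence shortens its longest alternating subsequence by at most two. We therefore obtain points $s_1<\dots<s_n$ in $[\log L,\log H]$, with $n\ge r-L-2T$, at which $f'$ alternates in sign and $|f'|\ge2\varepsilon$.

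As $L+2T=o(LT)$, it suffices to bound $n$. We may assume $n\ge LT/10$, since $1/10<2/\pi^2$. Choose a zero $z_j\in(s_j,s_{j+1})$ of $f'$ for each $j<n$.

**Step 2: the Blaschke bound.** The formula $f'(s)=-\int u(y)g'(y-s)\,dy$ extends analytically to $|\operatorname{Im}s|<\pi/2$. With $\tau=\operatorname{Im}s$, the substitution $x=e^{\operatorname{Re}s-y}$ gives

$$|f'(s)|\le\int_0^\infty(1+x)e^{-x\cos\tau}dx\le\frac2{\cos^2\tau}.$$

Fix $b\in(0,1)$. On the strip $|\operatorname{Im}s|\le\pi b/2$ we have $|f'|\le C_b:=2/\cos^2(\pi b/2)$. Each factor $\tanh((s-z_j)/(2b))$ has modulus one on the boundary of the strip and tends to $\pm1$ at its ends. Its only zero in the strip is a simple zero at $z_j$. Divide $f'$ by these factors and apply the maximum principle for bounded analytic functions on a strip. This gives

$$|f'(s)|\le C_b\prod_{j<n}\Big|\tanh\frac{s-z_j}{2b}\Big|.$$

Let $\Phi(x)=\log\coth(x/2)=2\sum_{k\ge1\text{ odd}}e^{-kx}/k$. This function is positive, decreasing and convex on $(0,\infty)$, with $\int_0^\infty\Phi=\pi^2/4$. We have $|s_i-z_j|<|s_i-s_{j+1}|$ for $j\ge i$, and $|s_i-z_j|<|s_i-s_j|$ for $j<i$. Evaluating the last display at $s_i$ therefore gives

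$$\sum_{j\ne i}\Phi\big(|s_i-s_j|/b\big)\le\log\frac{C_b}{2\varepsilon}\le L+\log C_b. \tag{13}$$

**Step 3: convexity.** For each $k$ we have $\sum_{i=1}^{n-k}(s_{i+k}-s_i)\le kT$. Put $\delta=T/(b^2n)$, which tends to zero. For $1\le k\le(1-b)n$, Jensen's inequality gives

$$\sum_{i=1}^{n-k}\Phi\Big(\frac{s_{i+k}-s_i}b\Big)\ge(n-k)\,\Phi\Big(\frac{kT}{b(n-k)}\Big)\ge bn\,\Phi(k\delta).$$

Averaging (13) over $i$, we conclude that

$$L+\log C_b\ge2b\sum_{1\le k\le(1-b)n}\Phi(k\delta)\ge\frac{2b}\delta\int_\delta^{(1-b)T}\Phi=\Big(\frac{\pi^2b^3}2-o(1)\Big)\frac nT.$$

Thus $\limsup n/(LT)\le2/(\pi^2b^3)$. Let $b\uparrow1$. ∎

## D Proofs of the Recovery Counts

**Proof of Theorem 4.2(a).** For fixed $\varepsilon$, Proposition B.2 gives $2K\ge(\log H)/\ell(\varepsilon)-O_\varepsilon(\log\log H)$. Apply part (c) with $\eta=1/\log H$. By Lemma B.1, $1/\ell(\varepsilon-\eta)=1/\ell(\varepsilon)+O_\varepsilon(\eta)$. Hence $R\le(\log H)/\ell(\varepsilon)+O_\varepsilon(\log\log H)$. Now use (7). ∎

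**Proof of Theorem 4.2(b).** Proposition B.2 gives the uniform lower bound. By (7), it remains to show that $\limsup R\,\ell(\varepsilon)/\log(H/L)\le1$ along every sequence with $\varepsilon\le\varepsilon_0$ and $H/L\to\infty$. Passing to a subsequence, we may assume that $\varepsilon\to\varepsilon_*$.

If $\varepsilon_*=0$, combine Proposition C.2 with Lemma 4.1. If $\varepsilon_*>0$, then $\log H\sim\log(H/L)$. Part (c), with a fixed $\eta<\varepsilon_*$, bounds the limit superior by $\ell(\varepsilon_*)/\ell(\varepsilon_*-\eta)$. Let $\eta\downarrow0$. The last assertion of (b) follows from Lemma 4.1. ∎

**Proof of Corollary 4.3.** By Theorem 4.2(b) and Lemma B.1, there is $C_0\ge2$ such that the claim holds whenever $H/L\ge C_0$.

Suppose instead that $H/L<C_0$. Then $L\log(1+H/L)\asymp H$, and $2K\le R\le H-1$. Define $\varepsilon'$ by $\log(e/\varepsilon')=H/C_0$. Then $\varepsilon'>\varepsilon$, and $\varepsilon'\le\varepsilon_0$ once $H_0$ is large enough. The case already proved gives $K(H,\varepsilon)\ge K(H,\varepsilon')\ge cH$. ∎
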